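# Sharp Generalization Bounds for Regularized Piecewise-Linear Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the choice of a partition adds to the Rademacher complexity of regression trees with $\ell$ leaves, $D$ split features and an arbitrary class of leaf models. Lefakis, Zadorozhnyi and Blanchard bounded this cost, on $n$ observations, by a term proportional to $\sqrt{\ell\log(enD)/n}$. We replace the sample size inside the logarithm by an effective dimension of one leaf and show that the resulting bound is optimal. The effective dimension disappears as well if the complexity of a fixed partition is multiplied by $1+\varepsilon$. An analogous inequality holds for the generalization error itself, for every bounded loss. For Euclidean and LASSO-type constraints we obtain upper and lower bounds that match up to absolute constants. In the Euclidean case they involve the sum of the $\ell$ largest eigenvalues of the covariance matrix, and we show that the operator norm used in earlier bounds is insufficient.

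## 1 Introduction

A piecewise-linear regression tree (PLRT) divides a feature space by threshold rules and fits a regularized linear model in each cell. Both the partition and the leaf models are learned from data, and both contribute to the generalization error. For a fixed partition, the contribution of the leaves is described by the theory of linear prediction. The cost of choosing the partition is less well understood.

The usual approach is to count partitions. A sample of size $n$ admits at most about $(nD)^\ell$ of them, so a union bound charges $\log(nD)$ for each split. This treats neighbouring thresholds as unrelated, although they differ in a single observation. It is therefore natural to ask what a threshold really costs when the leaf models may have very high dimension.

We answer this question for arbitrary leaf classes. Our main tool is a maximal inequality for the product of a forward and a backward martingale. These martingales describe the two subtrees of a node as its threshold moves through the sample. The inequality lets us handle a whole range of thresholds at constant cost, and the number of ranges needed is governed by the leaf class.

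## 2 Related work

The closest work is that of Lefakis, Zadorozhnyi and Blanchard [8]. Their main result (Theorem 2, based on their Lemma 1) controls the generalization error through the Rademacher complexity of the worst fixed partition, plus a term proportional to $\sqrt{\ell\log(enD)/n}$. It follows from Maurer's inequality for finite unions [9]. They specialize it to Euclidean constraints, LASSO-type constraints and variable selection.

Lauer [6] treats more general piecewise smooth classes by chaining. His covering bounds contain the growth function of the family of partitions, and hence also a logarithm of $n$. More recently, Xu, Ghosh and Tan [11] proved oracle inequalities for empirical risk minimization over trees with constant leaves, with a remainder of order $\ell\log(nD)/n$. These are localized excess risk bounds and are complementary to the uniform bounds studied here.

Leboeuf, LeBlanc and Marchand [7] count partitions by a recursion over the root split and obtain the VC dimension bound $O(\ell\log(\ell D))$. Combinatorial dimensions and chaining do give bounds without $\log n$ for constant or finite-dimensional leaves. However, they replace the actual complexity of the regularized leaves by a parameter count. Our proof also recurses over the root split, but it does so on exponential moments.

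In probability theory, Bednorz and Latała [1] proved that, for independent symmetric Banach-valued variables and a class $\mathcal C$ of VC dimension $V\ge1$, the quantity $\mathbb E\sup_{A\in\mathcal C}\|\sum_{i\in A}X_i\|$ is at most a constant times $\sqrt V\,\mathbb E\|\sum_iX_i\|$. See [2] for extensions. This concerns one set at a time. Theorem 3 below is a counterpart for whole tree partitions, with no dependence on the number of leaves. Our martingale inequality is proved by the bisection method familiar from the Christ–Kiselev theorem [4].

Section 3 defines the model class. Section 4 states the general bounds, their optimality and their consequences for specific constraints. Section 5 concludes. Proofs are given in the Appendix.

## 3 Problem setup

### 3.1 Data and risk

Let $\mathbb S=\{(x_i,\psi_i,y_i)\}_{i=1}^n$ be an i.i.d. sample. The vector $x_i\in\mathbb R^d$ is used for regression, the vector $\psi_i=(\psi_i^1,\dots,\psi_i^D)\in\mathbb R^D$ is used for splitting, and $|y_i|\le R$. The joint law of $(x,\psi)$ is arbitrary, which includes the case $\psi=\psi(x)$ of [8].

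We write $L(f)$ and $L_n(f)$ for the true and empirical risks of a predictor $f$. The loss is the squared loss unless stated otherwise. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\asymp$ denotes equality up to absolute constant factors. As usual, we assume that suprema of empirical processes can be computed along countable subclasses.

### 3.2 Regression tree formalism

Take a binary tree with $\ell$ leaves and attach to each interior node a test $\psi^a\ge t$, with $a\in[D]$ and $t\in[-\infty,\infty]$. This defines a partition $\pi=(Q_1,\dots,Q_\ell)$ of $\mathbb R^D$. Cells may be empty, so smaller trees are included.

Let $\mathcal G$ be a nonempty class of leaf models, bounded in absolute value by $F$ on the support of $x$. Define

$$
\mathcal F_\pi=\Big\{(x,\psi)\mapsto\sum_{j=1}^\ell g_j(x)\mathbf 1(\psi\in Q_j):\ g_1,\dots,g_\ell\in\mathcal G\Big\},\qquad \mathcal F=\bigcup_\pi\mathcal F_\pi .
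$$

The PLRT class corresponds to $\mathcal G=\{\langle w,\cdot\rangle:w\in B\}$, where $B$ is a norm ball. The upper bounds of Section 4.2 hold for every $\mathcal G$.

## 4 Theoretical analysis

### 4.1 Preliminaries and aim

We wish to control the generalization error $\Delta(\mathcal F)=\sup_{f\in\mathcal F}(L(f)-L_n(f))$. For independent uniform signs $\sigma_i$, the empirical and true Rademacher complexities are

$$
\hat{\mathfrak R}_{\mathbb S}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i,\psi_i),\qquad \mathfrak R_n(\mathcal F)=\mathbb E\,\hat{\mathfrak R}_{\mathbb S}(\mathcal F).
$$

On the relevant range, the squared loss is $2(R+F)$-Lipschitz and bounded by $(R+F)^2$. Symmetrization and contraction [10, Theorem 3.3 and Lemma 5.7] give $\mathbb E\Delta(\mathcal F)\le4(R+F)\mathfrak R_n(\mathcal F)$ and, with probability at least $1-\delta$,

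$$
\Delta(\mathcal F)\le4(R+F)\hat{\mathfrak R}_{\mathbb S}(\mathcal F)+3(R+F)^2\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{1}
$$

Our bounds use three sample quantities:

$$
\rho=\max_\pi\hat{\mathfrak R}_{\mathbb S}(\mathcal F_\pi),\qquad \mathcal M^2=\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^nf(x_i,\psi_i)^2,\qquad \kappa=\frac{n\rho^2}{\ell\mathcal M^2},
$$

with $\kappa=0$ if $\mathcal M=0$. We regard $\kappa$ as the effective dimension of one leaf. It is at most $d$ for any linear leaves and at most $2\log(2d)$ for $\ell_1$ balls (Appendix A.4). In all cases $\kappa\le n/\ell$, because $\rho\le\mathcal M$.

In this notation, the estimate behind the main theorem of [8] is

$$
\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le\rho+4\mathcal M\sqrt{\frac{\ell\log(enD)}n}. \tag{2}
$$

Our aim is to find the correct order of its second term.

### 4.2 Rademacher complexity and generalization error of the tree class

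**Theorem 1.** *For every sample, every leaf class and every $0<\varepsilon\le1/4$,*

$$
\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le(1+\varepsilon)\rho+3.8\,\mathcal M\sqrt{\frac{\ell\log(5D/\varepsilon)}n}. \tag{3}
$$

*Moreover,*

$$
\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le\rho+4\mathcal M\sqrt{\frac{\ell\log\big(20D\sqrt{1+\kappa}\big)}n}. \tag{4}
$$

*Consequently, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$
L(f)-L_n(f)\le4(R+F)\left(\rho+4\mathcal M\sqrt{\frac{\ell\log\big(20D\sqrt{1+\kappa}\big)}n}\right)+3(R+F)^2\sqrt{\frac{\log(2/\delta)}{2n}} .
$$

*On the same event, the large bracket may be replaced by the right side of (3).*

For $\ell\ge2$ and $n\ge30$ we have $20\sqrt{1+\kappa}\le en$, so (4) is never larger than (2). The next result shows that both $D$ and $\kappa$ are needed in the logarithm.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\ell\ge2$ and $D,q\ge1$ be integers with $Dq\ge C$, and let $n\ge\ell(q^2+\log(2D))$. Then there exist a dimension $d$, a norm ball $B\subset\mathbb R^d$ and a sample of size $n$ for which the PLRT class satisfies $\kappa\asymp q^2$ and*

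$$
\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\ge\rho+c\,\mathcal M\sqrt{\frac{\ell\log\big(20D\sqrt{1+\kappa}\big)}n}.
$$

Under a mild condition, $\mathcal M$ can be eliminated too. The condition holds almost surely if one split feature has a continuous distribution.

**Theorem 3.** *Suppose that some split feature takes $n$ distinct values on the sample. Then, for every leaf class and every $\ell$,*

$$
\rho\le\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le26\sqrt{\log(20D)}\;\rho .
$$

*The order $\sqrt{\log D}$ cannot be improved.*

Thus, for bounded $D$, a single partition determines the complexity of the whole class on each such sample, up to a constant factor.

Finally, the method applies directly to the generalization error. This avoids symmetrization and contraction, and it requires no Lipschitz condition.

**Theorem 4.** *Consider any loss with values in $[0,b]$, and put $\gamma=\sup_\pi\mathbb E\Delta(\mathcal F_\pi)$. For $0<\varepsilon\le1/4$,*

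$$
\gamma\le\mathbb E\Delta(\mathcal F)\le(1+\varepsilon)\gamma+3b\sqrt{\frac{\ell\log(5D/\varepsilon)}n}.
$$

*With probability at least $1-\delta$, the error $\Delta(\mathcal F)$ exceeds the right side by at most $b\sqrt{\log(1/\delta)/(2n)}$.*

### 4.3 Bounds for specific penalty constraints

Let $\Sigma=\mathbb E\,xx^\top$ and $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$. For a positive semidefinite matrix, $\|\cdot\|_{(\ell)}$ denotes the sum of its $\ell$ largest eigenvalues. This is the trace if $\ell\ge d$.

**Euclidean-norm penalty.** Here the bounds do not depend on $d$, and they are sharp for every covariance matrix.

**Proposition 1.** *Let $B=\{\|w\|_2\le W\}$. For every sample,*

$$
\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le W\sqrt{\frac\ell n}\left(\frac54\sqrt{\operatorname{tr}\hat\Sigma}+4\sqrt{\|\hat\Sigma\|_{(\ell)}\log(20D)}\right).
$$

*Fix a positive semidefinite $\Sigma\ne0$ and $K^2\ge\operatorname{tr}\Sigma$. If $\ell\ge2$ and $n\ge\ell\log^2(20D)\,K^2/\operatorname{tr}\Sigma$, then*

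$$
\sup\ \mathfrak R_n(\mathcal F)\asymp W\sqrt{\frac\ell n\Big(\operatorname{tr}\Sigma+\|\Sigma\|_{(\ell)}\log(2D)\Big)}, \tag{5}
$$

*where the supremum is over laws with $\mathbb E\,xx^\top=\Sigma$ and $\|x\|_2\le K$. If also $R\ge4WK$, then $\sup\mathbb E\Delta(\mathcal F)$ has the order of $R$ times (5).*

**LASSO-type constraints.** Here the regression dimension and the split dimension enter in the same way.

**Proposition 2.** *Let $B=\{\|w\|_1\le W\}$. For every sample, $\mathcal M^2\le\frac{W^2}n\sum_i\|x_i\|_\infty^2$ and*

$$
\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le\mathcal M\sqrt{\frac\ell n}\Big(2\sqrt{\log(2d)}+4\sqrt{\log(20D)}\Big).
$$

*If $\ell\ge2$ and $n\ge\ell\log(2dD)$, then over laws with $\|x\|_\infty\le K$,*

$$
\sup\ \mathfrak R_n(\mathcal F)\asymp WK\sqrt{\frac{\ell\log(2dD)}n}. \tag{6}
$$

*If also $R\ge4WK$, then $\sup\mathbb E\Delta(\mathcal F)$ has the order of $R$ times (6).*

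### 4.4 Discussion of the results

*Remark 1 (the operator norm is insufficient).* Proposition 1 of [8] states that, for the Euclidean ball,

$$
\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le W\sqrt{\ell/n}\,\Big(\sqrt{2\operatorname{tr}\hat\Sigma}+4\sqrt{\|\hat\Sigma\|_{op}\log(enD)}\Big).
$$

Its proof uses $\mathcal M^2=W^2\|\hat\Sigma\|_{op}$, which overlooks that different leaves may use different directions. The stated bound is false.

To see this, take $d$ groups of $d$ observations, with $x_i=e_j$ in group $j$. Let one split feature be the group number, and let $2^d$ further features be the indicators of all subsets of positions within a group. With $\ell=2d$ leaves and leaf vectors $\pm We_j$, every sign pattern is realized. Hence $\hat{\mathfrak R}_{\mathbb S}(\mathcal F)=W$. But $n=d^2$, $\operatorname{tr}\hat\Sigma=1$ and $\|\hat\Sigma\|_{op}=1/d$, so the displayed bound is $O(W/\sqrt d)$.

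The same sample contradicts Proposition 2 of [8], which gives $O(W\sqrt{\log d/d})$ for the $\ell_1$ ball. Inequality (2) is unaffected.

*Remark 2 (deterministic features).* All our lower bounds use finitely many pairs $(x,\psi)$. An arbitrarily small perturbation makes their $x$-components distinct, so that $\psi$ becomes a function of $x$. The complexities and covariance matrices change arbitrarily little. In particular, Theorem 2 and Remark 1 also hold when $\psi=\psi(x)$ is required.

### 4.5 Combining PLRT with variable selection

Under an $\ell_1$ constraint, any variable selection rule produces a subclass of the class in Proposition 2, so no extra term is needed. For general constraints we have the following bound, in which each leaf may select its own variables.

**Proposition 3.** *Let $B$ be a bounded set of vectors with at most $s$ nonzero coordinates, where $1\le s\le d$. Then $\kappa\le9s\log(ed/s)$ and*

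$$
\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le4\mathcal M\sqrt{\frac\ell n}\Big(\sqrt{s\log(ed/s)}+\sqrt{\log(20D)}\Big).
$$

## 5 Conclusion

The worst-case cost of learning the partition has order $\mathcal M\sqrt{\ell\log(2D(1+\kappa))/n}$, and the dependence on $\kappa$ can be absorbed into an arbitrarily small fraction of the leaf complexity. This gives the exact order of the worst-case generalization error for Euclidean and LASSO-type leaves. Our results concern uniform deviations and make no claim about the logarithms in localized excess risk bounds. The proof uses that the splits along one feature are nested, so it does not cover oblique splits.

## Appendix A. Proofs of the main results

We use two published facts about random signs. First, if $T\subset\mathbb R^n$ is bounded and $X=\sup_{t\in T}\langle\sigma,t\rangle$, then

$$
\log\mathbb Ee^{\lambda X}\le\lambda\,\mathbb EX+\lambda^2\sup_{t\in T}\|t\|_2^2\qquad(\lambda>0). \tag{7}
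$$

This is Herbst's bound on the cube [3, proof of Theorem 5.3]. It applies because flipping $\sigma_i$ decreases $X$ by at most $2|t_i^*|$, where $t^*$ is a maximizer in the closure of $T$. Second, for Euclidean vectors $u_i$, the Khinchin–Kahane inequality [5] gives

$$
\mathbb E\Big\|\sum_i\sigma_iu_i\Big\|_2\ge\Big(\frac12\sum_i\|u_i\|_2^2\Big)^{1/2}. \tag{8}
$$

### A.1 Two maximal inequalities

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_N$ be independent, and let $U,V$ be square-integrable functions of them. For $0\le k\le N$ put*

$$
U_k=\mathbb E[U\mid\zeta_1,\dots,\zeta_k],\qquad V_k=\mathbb E[V\mid\zeta_{k+1},\dots,\zeta_N].
$$

*Then $\mathbb E\max_kU_k^2V_k^2\le100\,\mathbb EU^2\,\mathbb EV^2$.*

*Proof.* Set $U_{-1}=V_{N+1}=0$. For an integer interval $I=[p,q]\subset[0,N]$ define

$$
U[p,q]=U_q-U_{p-1},\qquad V[p,q]=V_p-V_{q+1},
$$

and let $\alpha(I)=\mathbb EU[p,q]^2$ and $\beta(I)=\mathbb EV[p,q]^2$. Martingale increments are orthogonal, so $\alpha$ and $\beta$ are additive over adjacent intervals. Put

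$$
M_I=\max_{k\in I}\big|U[p,k]\,V[k,q]\big|,
$$

and let $M$, $\alpha$ and $\beta$ vanish on the empty interval. We show by induction on $|I|$ that $\mathbb EM_I^2\le100\,\alpha(I)\beta(I)$. The case $I=[0,N]$ implies the lemma.

Let $u$ be the first index in $I$ with $\alpha([p,u])\ge\alpha(I)/2$. The possibly empty intervals $I^-=[p,u-1]$ and $I^+=[u+1,q]$ then satisfy $\alpha(I^\pm)\le\alpha(I)/2$.

For $k<u$ write $V[k,q]=V[k,u-1]+V[u,q]$. For $k>u$ write $U[p,k]=U[p,u]+U[u+1,k]$. This gives

$$
M_I\le\max(M_{I^-},M_{I^+})+\max(P_1,P_2),
$$

where

$$
P_1=|V[u,q]|\max_{p\le k\le u}|U[p,k]|,\qquad P_2=|U[p,u]|\max_{u\le k\le q}|V[k,q]|.
$$

The term $k=u$ is covered by $P_1$.

In each of $P_1$ and $P_2$, one factor depends only on $\zeta_1,\dots,\zeta_u$ and the other only on $\zeta_{u+1},\dots,\zeta_N$. Independence and Doob's $L_2$ inequality give $\mathbb EP_1^2,\mathbb EP_2^2\le4\alpha(I)\beta(I)$. By induction,

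$$
\mathbb EM_{I^-}^2+\mathbb EM_{I^+}^2\le50\,\alpha(I)\big(\beta(I^-)+\beta(I^+)\big)\le50\,\alpha(I)\beta(I).
$$

The triangle inequality in $L_2$ completes the induction, since $\sqrt{50}+\sqrt8<10$. ∎

For the second lemma, let $\mathcal G$ be finite. Let $\xi_1,\dots,\xi_N$ be independent centred random vectors in $\mathbb R^{\mathcal G}$ with all exponential moments finite, attached to fixed points $\psi_1,\dots,\psi_N\in\mathbb R^D$. For $A\subset[N]$ and a tree partition $\pi$ with $\ell$ leaves, put

$$
Z_\pi(A)=\sum_{j=1}^\ell\max_{g\in\mathcal G}\sum_{i\in A:\ \psi_i\in Q_j}\xi_i(g),\qquad Z_\pi=Z_\pi([N]).
$$

**Lemma 2.** *For $\lambda>0$ and $0<\varepsilon\le1/4$,*

$$
\log\mathbb Ee^{\lambda\max_\pi Z_\pi}\le(1+\varepsilon)\max_\pi\log\mathbb Ee^{\lambda Z_\pi}+2.88\,\ell\log(5D/\varepsilon).
$$

*Proof.* A *skeleton* $\tau$ is a binary tree with a feature, but no threshold, assigned to each interior node. Write $\pi\in\tau$ if $\pi$ is obtained from $\tau$ by choosing thresholds. Define

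$$
Z_\tau(A)=\max_{\pi\in\tau}Z_\pi(A),\qquad\varphi_\tau(A)=\max_{\pi\in\tau}\log\mathbb Ee^{\lambda Z_\pi(A)}.
$$

Since the $\xi_i$ are centred, Jensen's inequality gives $\varphi_\tau(A)\ge0$. Also, $Z_\tau(A)$ is the maximum of $\sum_{i\in A}\xi_i(g_i)$ over a finite set of assignments $(g_i)_{i\le N}$ that does not depend on $A$. Therefore

$$
Z_\tau(A)\le\mathbb E\big[Z_\tau(A')\mid\xi_i,\ i\in A\big]\qquad\text{for }A\subset A'. \tag{9}
$$

*Claim.* If $\tau$ has $\ell$ leaves, $m\ge0$ is an integer and $\varphi_\tau(A)<m+1$, then

$$
\mathbb Ee^{\lambda Z_\tau(A)}\le100^{\ell-1}e^{m+\ell}\binom{m+\ell-1}m. \tag{10}
$$

We use induction on $\ell$. For $\ell=1$ the left side is $e^{\varphi_\tau(A)}$, so (10) holds.

For $\ell\ge2$, let $a$ be the root feature, and let $\tau',\tau''$ be the subtrees, with $\ell'$ and $\ell''$ leaves. List the distinct sets $\{i\in A:\psi_i^a<t\}$ as $\emptyset=A_0\subset\dots\subset A_J=A$. The thresholds in the two subtrees can be chosen separately, and disjoint index sets carry independent variables. Hence

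$$
Z_\tau(A)=\max_k\big(Z_{\tau'}(A_k)+Z_{\tau''}(A\setminus A_k)\big),\qquad
\varphi_{\tau'}(A_k)+\varphi_{\tau''}(A\setminus A_k)\le\varphi_\tau(A).
$$

It follows that each $k$ belongs to one of the sets

$$
I_h=\{k:\ h\le\varphi_{\tau'}(A_k)<h+1\},\qquad h=0,\dots,m.
$$

Fix a nonempty $I_h$, with least element $p$ and greatest element $q$. Apply Lemma 1 to the blocks $\zeta_k=(\xi_i)_{i\in A_k\setminus A_{k-1}}$ and the variables

$$
U=e^{\lambda Z_{\tau'}(A_q)/2},\qquad V=e^{\lambda Z_{\tau''}(A\setminus A_p)/2}.
$$

For $k\in I_h$, inequality (9) and conditional Jensen give $e^{\lambda Z_{\tau'}(A_k)/2}\le U_k$ and $e^{\lambda Z_{\tau''}(A\setminus A_k)/2}\le V_k$. Since $p,q\in I_h$, we also have $\varphi_{\tau'}(A_q)<h+1$ and $\varphi_{\tau''}(A\setminus A_p)<m-h+1$. The induction hypothesis therefore bounds $\mathbb EU^2$ and $\mathbb EV^2$, and Lemma 1 yields

$$
\mathbb E\max_{k\in I_h}e^{\lambda(Z_{\tau'}(A_k)+Z_{\tau''}(A\setminus A_k))}
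\le100^{\ell-1}e^{m+\ell}\binom{h+\ell'-1}h\binom{m-h+\ell''-1}{m-h}.
$$

Now sum over $h$. The products of binomial coefficients add up to the coefficient of $z^m$ in $(1-z)^{-\ell'}(1-z)^{-\ell''}$, which is $\binom{m+\ell-1}m$. This proves the claim.

Put $\Phi=\max_\pi\log\mathbb Ee^{\lambda Z_\pi}$ and $m=\lfloor\Phi\rfloor$. Evaluating the power series of $(1-z)^{-\ell}$ at $z=e^{-\varepsilon}$ shows that

$$
\binom{m+\ell-1}m\le e^{\varepsilon m}(1-e^{-\varepsilon})^{-\ell}\le e^{\varepsilon\Phi}(1+1/\varepsilon)^\ell .
$$

There are at most $(4D)^{\ell-1}$ skeletons. Summing (10) over them, with $A=[N]$, gives

$$
\log\mathbb Ee^{\lambda\max_\pi Z_\pi}\le(1+\varepsilon)\Phi+\ell\log\big(400eD(1+1/\varepsilon)\big).
$$

Finally, $400eD(1+1/\varepsilon)\le275\cdot5D/\varepsilon$ and $\log275\le1.88\log20\le1.88\log(5D/\varepsilon)$. ∎

### A.2 General upper bounds

For a fixed sample and $A\subset[n]$, write

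$$
Z(A)=\sup_{g\in\mathcal G}\sum_{i\in A}\sigma_ig(x_i),\qquad r(A)=\mathbb E_\sigma Z(A),\qquad v(A)=\sup_{g\in\mathcal G}\sum_{i\in A}g(x_i)^2.
$$

With $A_j^\pi=\{i:\psi_i\in Q_j\}$, we have

$$
n\hat{\mathfrak R}_{\mathbb S}(\mathcal F)=\mathbb E\max_\pi\sum_jZ(A_j^\pi),\qquad n\rho=\max_\pi\sum_jr(A_j^\pi),\qquad n\mathcal M^2=\max_\pi\sum_jv(A_j^\pi). \tag{11}
$$

*Proof of Theorem 1.* There are finitely many sign patterns, so the left side of (3) is the supremum of its values over finite subsets of $\mathcal G$. Passing to a subset does not increase the right side. We may thus assume that $\mathcal G$ is finite when proving (3).

Apply Lemma 2 with $\xi_i(g)=\sigma_ig(x_i)$, and put $H=\log(5D/\varepsilon)$. By (7), every $\pi$ satisfies $\log\mathbb Ee^{\lambda Z_\pi}\le\lambda n\rho+\lambda^2n\mathcal M^2$. Jensen's inequality then gives

$$
n\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le(1+\varepsilon)n\rho+\frac54\lambda n\mathcal M^2+\frac{2.88\,\ell H}\lambda .
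$$

The infimum over $\lambda$ of the last two terms is $\mathcal M\sqrt{14.4\,n\ell H}$. Since $\sqrt{14.4}<3.8$, this proves (3).

For (4), take $\varepsilon=1/(4\sqrt{1+\kappa})$. Then $H=\log(20D\sqrt{1+\kappa})$ and

$$
\varepsilon\rho\le\tfrac14\mathcal M\sqrt{\ell/n}\le0.2\,\mathcal M\sqrt{\ell H/n}.
$$

The generalization bounds follow from (1). ∎

*Proof of Theorem 3.* The lower bound holds because $\mathcal F_\pi\subset\mathcal F$. Subtracting a fixed $g_0\in\mathcal G$ from every leaf model changes neither $\rho$ nor $\hat{\mathfrak R}_{\mathbb S}(\mathcal F)$, so assume $0\in\mathcal G$. By (8),

$$
r(A)\ge\sup_g\tfrac12\,\mathbb E\Big|\sum_{i\in A}\sigma_ig(x_i)\Big|\ge\sqrt{v(A)/8}.
$$

The functions $Z,r,v$ are subadditive on disjoint unions, and $r$ is monotone by Jensen's inequality.

Call a family of subsets of $[n]$ *separated* if its members lie in distinct cells of some tree partition, with any number of leaves. Any $\ell$ or fewer members of a separated family have total $r$-value at most $n\rho$. Indeed, delete the other leaves one at a time, each time replacing the parent by the sibling subtree. The retained cells only grow, and the final tree has at most $\ell$ leaves. In particular, fewer than $\ell$ members of a separated family have $r>\theta$, where $\theta=n\rho/\ell$.

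The singletons are separated, by the assumption on the sample. Hence the set $E=\{i:r(\{i\})>\theta\}$ has fewer than $\ell$ elements, and $\sum_{i\in E}r(\{i\})\le n\rho$. Subadditivity gives

$$
n\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le n\rho+\mathbb E\max_\pi\sum_jZ(A_j^\pi\setminus E).
$$

Fix $\pi$. Traverse each $A_j^\pi\setminus E$ in the order of the feature with distinct values, and close a piece as soon as its $r$-value exceeds $\theta$. Every closed piece has $r\le2\theta$. The pieces are separated, so fewer than $\ell$ are closed. At most $\ell$ pieces remain open, each with $r\le\theta$. Therefore

$$
\sum_jv(A_j^\pi\setminus E)\le8(4\ell\theta^2+\ell\theta^2)=40(n\rho)^2/\ell .
$$

Apply (3) with $\varepsilon=1/4$ to the subsample $[n]\setminus E$, using (11). This gives

$$
\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\le\Big(\tfrac94+3.8\sqrt{40\log(20D)}\Big)\rho\le26\sqrt{\log(20D)}\,\rho .
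$$

The optimality of the factor $\sqrt{\log D}$ is shown in A.3. ∎

*Proof of Theorem 4.* The lower bound is immediate. Put $H=\log(5D/\varepsilon)$. Since $\Delta(\mathcal F)\le b$ and $\gamma\ge0$, we may assume $\ell H\le n$. By monotone convergence, we may also assume that $\mathcal G$ is finite and that the finite thresholds lie in a fixed finite set $\Theta$.

We use Poissonization to make disjoint regions independent. Extend the sample to an infinite i.i.d. sequence $z_i=(x_i,\psi_i,y_i)$, and let $\nu$ be an independent Poisson variable with mean $n$. Let $h_f$ be the loss of $f$ minus $b/2$, so that $|h_f|\le b/2$. The thresholds in $\Theta$, used in all coordinates, divide $\mathbb R^D$ into finitely many boxes $\omega$. The random vectors

$$
\xi_\omega(g)=n\,\mathbb E\big[h_g(z)\mathbf 1(\psi\in\omega)\big]-\sum_{i\le\nu}h_g(z_i)\mathbf 1(\psi_i\in\omega)
$$

are independent and centred, and have all exponential moments finite.

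Attach to $\omega$ the point whose $a$-th coordinate is the value of $|\{t\in\Theta:t\le\psi^a\}|$ on $\omega$. Threshold splits of these points correspond exactly to splits with thresholds in $\Theta\cup\{\pm\infty\}$. The variables $Z_\pi$ of Lemma 2 then satisfy

$$
|Z_\pi-n\Delta(\mathcal F_\pi)|\le\tfrac b2|\nu-n|. \tag{12}
$$

The bounded differences inequality [3, proof of Theorem 6.2] gives

$$
\log\mathbb Ee^{\lambda n\Delta(\mathcal F_\pi)}\le\lambda n\gamma+n\lambda^2b^2/8.
$$

Also $\mathbb Ee^{t|\nu-n|}\le2e^{nt^2}$ for $0\le t\le1$. Take $\lambda=\frac2b\sqrt{\ell H/n}$, so that $\lambda b/2\le1$. By (12) and the independence of $\nu$,

$$
\log\mathbb Ee^{\lambda Z_\pi}\le\lambda n\gamma+\tfrac32\ell H+\log2 .
$$

Since $H\ge\log20$, Lemma 2 yields $\lambda\,\mathbb E\max_\pi Z_\pi\le(1+\varepsilon)\lambda n\gamma+5.1\,\ell H$. Using (12) once more,

$$
n\,\mathbb E\Delta(\mathcal F)\le(1+\varepsilon)n\gamma+2.55\,b\sqrt{n\ell H}+\tfrac b2\sqrt n\le(1+\varepsilon)n\gamma+3b\sqrt{n\ell H}.
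$$

The deviation statement is McDiarmid's inequality. ∎

### A.3 Optimality

From now on, $c$ denotes a positive absolute constant that may change from line to line. We need the following standard estimate.

**Lemma 3.** *Let $S_1,\dots,S_N$ be independent, each a sum of $m\ge\log(2N)$ independent uniform signs. Then $\mathbb E\max_p|S_p|\ge c\sqrt{m\log(2N)}$.*

*Proof.* If $\log N<3$, use (8). Otherwise, put $h=\lfloor(\log N)/3\rfloor$ and divide each sum into $h$ groups of at least $m/(2h)$ signs. By the Paley–Zygmund inequality and symmetry, a group sum is at least half the square root of the group size with probability at least $3/32>e^{-3}$. Thus $\mathbb P(S_p\ge\sqrt{mh/8})\ge e^{-3h}\ge1/N$. Some $S_p$ therefore reaches this level with probability at least $1-1/e$. ∎

*Proof of Theorem 2.* In both constructions below, $x_i=e_i$ for $i\le d$. The remaining observations have $x_i=0$ and play no role. It suffices to obtain $\kappa\asymp q^2$ and

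$$
n\hat{\mathfrak R}_{\mathbb S}(\mathcal F)-n\rho\ge c\sqrt{\ell\cdot n\mathcal M^2\cdot\log\max(D,q)}. \tag{13}
$$

*Case $D\ge q$.* Put $k=\lfloor\ell/2\rfloor$, $m=\lfloor n/k\rfloor\ge n/\ell$, $d=km$ and $\eta=q/\sqrt m\le1$. Take

$$
B=\{\eta u+t(1,\dots,1):\ \|u\|_\infty\le1,\ |t|\le1\}.
$$

For $A\subset[d]$ we have $Z(A)=\eta|A|+|\sum_{i\in A}\sigma_i|$ and $v(A)=(1+\eta)^2|A|$. Whatever the split features are,

$$
\eta d\le n\rho\le\eta d+\sqrt{\ell d},\qquad d\le n\mathcal M^2\le4d .
$$

Since $\eta d=qk\sqrt m$ and $\sqrt{\ell d}\asymp k\sqrt m$, we get $\kappa\asymp q^2$.

Let $\psi_i^1=i$, and choose the other features as independent uniform signs. A tree can use the first feature to divide $[d]$ into $k$ groups of size $m$, and then split each group by its own feature $a\ge2$. A group $A$ split by feature $a$ contributes at least $\eta m+|\sum_{i\in A}\sigma_i\psi_i^a|$. By Lemma 3 and averaging, some realization of the features satisfies

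$$
n\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\ge\eta d+ck\sqrt{m\log D}.
$$

Since $D\ge\sqrt C$, this gives (13) when $C$ is large enough.

The same construction with $\eta=0$ gives $\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\ge c\sqrt{\log D}\,\rho>0$. This proves the last assertion of Theorem 3.

*Case $q>D$.* Take $N=\ell q$ blocks of $q$ observations, so that $d=\ell q^2\le n$. On block $p$, let every split feature equal $p$, and let $\mathbf 1_p$ be the indicator vector of this block. Let $B$ be the convex hull of the vectors

$$
\pm\mathbf 1_p+q^{-1/2}u,\qquad p\in[N],\quad\|u\|_\infty\le1,\quad u\text{ supported on blocks }1,\dots,p .
$$

This set is compact and symmetric and contains $q^{-1/2}[-1,1]^d$, so it is a norm ball.

Put $G_p=q^{-1/2}|\langle\sigma,\mathbf 1_p\rangle|$. Every nonempty cell $A$ consists of consecutive blocks $s+1,\dots,t$. Maximizing over the generators of $B$ gives

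$$
Z(A)=\sqrt q\,\Big(t-s+\max_{s<p\le t}\big(G_p-(t-p)\big)\Big),\qquad q\le v(A)\le t-s+4q .
$$

The inner maximum is at least $G_t\ge0$. Its expectation is at most

$$
\sum_{j\ge0}\mathbb E(G_1-j)_+\le\mathbb EG_1+\tfrac12\mathbb EG_1^2\le\tfrac32 .
$$

Hence

$$
\sqrt q\,N\le n\rho\le\sqrt q\,(N+\tfrac32\ell),\qquad\ell q\le n\mathcal M^2\le5\ell q,
$$

and again $\kappa\asymp q^2$.

Divide the blocks into $\ell$ consecutive runs of $q$ blocks. In each of the first $\ell-1$ runs, place a threshold just after a block with the largest $G_p$. Lemma 3 applies because $q\ge\log(2q)$, and it gives

$$
n\hat{\mathfrak R}_{\mathbb S}(\mathcal F)\ge\sqrt q\,\big(N+c(\ell-1)\sqrt{\log q}\big).
$$

Since $q\ge\sqrt C$, this proves (13) when $C$ is large enough. ∎

### A.4 Penalty constraints and variable selection

By (11) and the Cauchy–Schwarz inequality, a bound $r(A)\le\sqrt{\kappa_0v(A)}$ for all $A$ implies $\kappa\le\kappa_0$. For linear leaves, the vectors $(g(x_i))_{i\in A}$ lie in a subspace of dimension at most $d$. Projecting the sign vector onto it gives $r(A)\le\sqrt{d\,v(A)}$, so $\kappa\le d$.

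*Proof of Proposition 1.* **Upper bounds.** We have $r(A)\le W(\sum_{i\in A}\|x_i\|_2^2)^{1/2}$, and hence $\rho\le W\sqrt{\ell\operatorname{tr}\hat\Sigma/n}$.

For $f\in\mathcal F$, let $\Pi$ be the orthogonal projection onto the span of its $\ell$ leaf vectors. Then $f(x_i,\psi_i)^2\le W^2\|\Pi x_i\|_2^2$. The average of the right side is $W^2\operatorname{tr}(\Pi\hat\Sigma)$, so $\mathcal M^2\le W^2\|\hat\Sigma\|_{(\ell)}$. The first assertion follows from (3) with $\varepsilon=1/4$.

Next, a projection of rank at most $\ell$ has Frobenius norm at most $\sqrt\ell$. Thus, by the assumption on $n$,

$$
\mathbb E\|\hat\Sigma\|_{(\ell)}-\|\Sigma\|_{(\ell)}\le\sqrt\ell\;\mathbb E\|\hat\Sigma-\Sigma\|_{\mathrm{Frob}}\le\sqrt{\frac{\ell K^2\operatorname{tr}\Sigma}n}\le\frac{\operatorname{tr}\Sigma}{\log(20D)} .
$$

Jensen's inequality now gives the upper bound in (5).

**Lower bound.** Put $k=\lfloor\ell/2\rfloor$. Choose coordinates in which $\Sigma$ is diagonal, with entries $\mu_1\ge\dots\ge\mu_d$, and let $\Sigma'$ retain only the first $\min(k,d)$ entries. Write $\Sigma'=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{d\times k}$.

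By the Schur–Horn theorem, $\Gamma^\top\Gamma$ has constant diagonal in some orthonormal basis $o_1,\dots,o_k$. The vectors $u_j=\sqrt k\,\Gamma o_j$ then satisfy

$$
\frac1k\sum_ju_ju_j^\top=\Sigma',\qquad\|u_j\|_2^2=\|\Sigma\|_{(k)}\ge\tfrac13\|\Sigma\|_{(\ell)} .
$$

Let $J$ be uniform on $[k]$, and let $\chi_p$ and $\psi^2,\dots,\psi^D$ be uniform signs, all independent. Set

$$
\psi^1=J,\qquad x=u_J+\sum_{k<p\le d}\chi_p\sqrt{\mu_p}\,e_p .
$$

Then $\mathbb E\,xx^\top=\Sigma$ and $\|x\|_2^2=\operatorname{tr}\Sigma\le K^2$.

A binomial variable is at least the integer part of its mean with probability at least $1/2$. So each group $\{i:J_i=j\}$ has at least $\lfloor n/k\rfloor\ge n/\ell\ge\log(2D)$ elements with probability at least $1/2$. Partitioning by $J$ and using (8) gives

$$
\mathfrak R_n(\mathcal F)\ge cW\sqrt{\ell\operatorname{tr}\Sigma/n}.
$$

If $D\ge2$, we may instead split group $j$ by a further feature and use the leaf vectors $\pm Wu_j/\|u_j\|_2$. With the best feature, this group contributes

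$$
W\|u_j\|_2\max_{a\ge2}\Big|\sum_{i:J_i=j}\sigma_i\psi_i^a\Big|.
$$

Lemma 3 gives $\mathfrak R_n(\mathcal F)\ge cW\sqrt{\ell\|\Sigma\|_{(\ell)}\log(D)/n}$. The two lower bounds together prove (5).

**Generalization error.** Here $F=WK\le R/4$, so $\mathbb E\Delta(\mathcal F)\le5R\,\mathfrak R_n(\mathcal F)$. Conversely, let $y$ be uniform on $\{-R,R\}$ and independent of $(x,\psi)$. Then

$$
L(f)-L_n(f)=\frac2n\sum_iy_if(x_i,\psi_i)-\Big(\frac1n\sum_if(x_i,\psi_i)^2-\mathbb Ef^2\Big).
$$

By symmetrization and contraction, the expected supremum of the bracket is at most $4F\,\mathfrak R_n(\mathcal F)$. Hence

$$
\mathbb E\Delta(\mathcal F)\ge(2R-4F)\,\mathfrak R_n(\mathcal F)\ge R\,\mathfrak R_n(\mathcal F). \qquad ∎
$$

*Proof of Proposition 2.* The bound on $\mathcal M$ is Hölder's inequality. The variable $Z(A)$ is a maximum of $2d$ Rademacher sums, each with variance at most $v(A)$. Hence $r(A)\le\sqrt{2v(A)\log(2d)}$ and $\kappa\le2\log(2d)$. The upper bounds follow from (3) with $\varepsilon=1/4$.

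For the lower bound, keep the split features of the previous proof and take $x=K(1,\chi_2,\dots,\chi_d)$. Partitioning by $J$ and applying Lemma 3 to the $d$ coordinates gives $cWK\sqrt{\ell\log(2d)/n}$. Splitting each group once more, with leaf vectors $\pm We_1$, gives $cWK\sqrt{\ell\log(D)/n}$. This proves (6). The statement about $\Delta(\mathcal F)$ follows as in Proposition 1, again with $F=WK$. ∎

*Proof of Proposition 3.* For each set of $s$ coordinates, restrict the supremum defining $Z(A)$ to vectors supported on that set, ignoring sets that support no vector of $B$. By the projection argument above, each restricted supremum has expectation at most $\sqrt{s\,v(A)}$. Sum their exponential moments, apply (7) and optimize over $\lambda$. This gives

$$
r(A)\le\sqrt{s\,v(A)}+2\sqrt{v(A)\log\binom ds}\le3\sqrt{v(A)\,s\log(ed/s)} .
$$

Thus $\kappa\le9s\log(ed/s)$, and (3) with $\varepsilon=1/4$ completes the proof. ∎
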